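# Climbing the Chain: A Motzkin–Straus Theorem for Every Clique Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every clique relaxation that can be recognized in polynomial time, hereditary or not, we construct a standard quadratic program of polynomial size with no spurious stationary points. Its stationary points correspond one-to-one to the feasible vertex sets, its local maximizers to the inclusion-maximal sets, and its global maximizers to the largest sets. Its superlevel sets have the homotopy types of the posets of large feasible sets. The result covers $s$-plexes, quasi-cliques and $s$-clubs, although testing maximality of an $s$-club is coNP-complete. We also characterize the relaxations whose local maximizers can be made nondegenerate, and show that the Frank–Wolfe method identifies a feasible set from every starting point.

## 1. Introduction

Motzkin and Straus [12] expressed the clique number of a graph through the maximum of a quadratic form over the standard simplex, that is, through a standard quadratic program (StQP). Bomze [4] showed that, after a diagonal regularization, the local maximizers correspond exactly to the maximal cliques. Hungerford and Rinaldi [7] extended this to a class of regularizers. These results allow the output of a continuous method to be read as a combinatorial object.

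Network analysis relies on many weaker notions of a cohesive group, including $s$-plexes, $s$-defective cliques, $s$-bundles, quasi-cliques and $s$-clubs [15]. The theory has been carried over to them one model at a time. Stozhkov et al. [18] found cubic formulations for $s$-defective cliques and $s$-plexes. The first was regularized in [5] and the second by Bellesso, Bomze and Rinaldi [3], who propose extending the approach to other relaxations.

Their formulation leaves three gaps. Its local maximizers encode $s$-plexes that need not be maximal. Its stationary points, which are what a first-order method is guaranteed to find, need not encode $s$-plexes at all. This second defect is already present in Bomze's program for cliques. Finally, the device of adding missing edges describes only hereditary families, which excludes quasi-cliques and $s$-clubs.

The general constructions known to us do not close these gaps. The hypergraph formulation of Rota Bulò and Pelillo [17] applies to hereditary families, but its degree is the size of the forbidden sets, which is $s+1$ for $s$-plexes. Miri, Emami and Wang [11] compile many NP problems into StQPs through clique reductions. There, every maximal clique of the auxiliary graph gives a local solution, whether or not it solves the original problem. Without heredity there is a further obstacle. A set can be non-maximal although no single vertex can be added to it, so local optimality has to detect distant supersets.

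We use one homogenized copy of a binary model for each cardinality. A penalty vanishes exactly on mixtures of nested feasible sets, and a convex term rewards moving weight up such a chain. Homogeneity allows an infeasible copy to be shrunk away without being repaired. Our contributions are the following.

- For every clique relaxation, we give an explicit StQP whose stationary points, local maximizers and global maximizers correspond bijectively to the feasible, maximal and maximum sets (Theorem 3.3 and Corollary 3.4).
- We determine the homotopy type of its superlevel sets, and hence the barriers between local maximizers (Theorem 3.5).
- We prove that an exact formulation with nondegenerate local maximizers exists if and only if maximality has unique polynomial-time certificates (Theorem 4.1). This holds for all hereditary relaxations. It fails for $s$-clubs unless NP = coNP.
- We show that the Frank–Wolfe method identifies a feasible set in polynomially many iterations (Theorem 5.2).

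Several ingredients are classical. Penalizing complementarity products goes back to Raghavachari [16]. Homogenized copies of a system come from disjunctive programming [2], and homogenized binary constraints underlie Burer's copositive reformulation [6]. Encoding a hard question in second-order behavior at a degenerate point is the idea of Murty and Kabadi [13], also used by Ahmadi and Zhang [1]. To our knowledge, the exact description of the whole landscape is new.

Section 2 fixes notation. Section 3 introduces and analyzes the formulation. Section 4 treats nondegeneracy, Section 5 treats the Frank–Wolfe method, and Section 6 concludes.

## 2. Notation and preliminaries

Let $G=(V,E)$ be a simple graph with $V=\{1,\dots,n\}$, and let $N(i)$ be the neighborhood of $i$. We write $e$ for an all-ones vector, $e_i$ for a unit vector, and $\Delta_d=\{x\in\mathbb R^d: x\ge0,\ e^\top x=1\}$. For the maximization of $h$ over $\Delta_d$, the *Frank–Wolfe gap* is
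$$g(x)=\max_{y\in\Delta_d}\nabla h(x)^\top(y-x).$$
The point $x$ is *stationary* if $g(x)=0$.

**Definition 2.1.** A *clique relaxation* $\Pi$ assigns to each graph $G$ a family $\mathcal F=\mathcal F_\Pi(G)\subseteq2^V$ such that $C\in\mathcal F_\Pi(G)$ can be decided in polynomial time from $(G,C)$. By convention, $\emptyset\in\mathcal F$.

"Maximal" always refers to inclusion, and $\omega_\Pi(G)$ is the largest cardinality of a member. The relaxation is *hereditary* if $\mathcal F$ is closed under taking subsets. A *chain* is a collection of pairwise nested members. The *order complex* of a family is the simplicial complex whose faces are its chains.

A small example shows what has to be overcome. Let $G$ consist of three isolated vertices and let $s=2$, so that the maximal $2$-plexes are the three pairs. The formulation of [3] has vertex variables $x$ and missing-edge variables $y$. The point $(e_1,0)$ is a strict local maximizer, although $\{1\}$ is not a maximal $2$-plex. The point $(e/3,0)$ is stationary, although $V$ is not a $2$-plex.

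Moreover, no form $x^\top Qx$ on $\Delta_3$ has all three edge midpoints as strict local maximizers. Stationarity would force equal diagonal entries, which we may take to be zero. We would then need $Q_{ij}>0$ and $Q_{ik}+Q_{jk}\le Q_{ij}$ for all distinct $i,j,k$, and summing gives a contradiction. A quadratic formulation by characteristic vectors therefore needs auxiliary variables.

**Definition 2.2.** A *binary model* of a family $\mathcal F\ni\emptyset$ is an integer system
$$Az=b,\qquad z\in\{0,1\}^q,\qquad q\ge n,$$
such that $z\mapsto C(z):=\{i\le n:z_i=1\}$ is a bijection from the solutions with $C(z)\ne\emptyset$ to the nonempty members of $\mathcal F$. We fix an integer $L\ge n$ that bounds every $|b_i|$ and the $\ell_1$-norm of every row of $A$.

**Lemma 2.3.** *For every clique relaxation, a binary model of $\mathcal F_\Pi(G)$ with $L=O(n)$ can be computed from $G$ in polynomial time.*

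*Proof.* By the Cook–Levin construction, we can compute a circuit of NAND gates that accepts exactly the incidence vectors of the members of $\mathcal F$. For a gate with inputs $z_a,z_b$ and output $z_c$, impose $z_a+z_b+2z_c-w=2$ with a new binary variable $w$. For given inputs this equation has exactly one binary solution, and in it $z_c=1-z_az_b$. Finally, require the output of the circuit to be $1$. ∎

In concrete cases the usual integer programs can be used directly:

- For $s$-plexes, take $\sum_{j\notin N(i)}z_j\le s+n(1-z_i)$ for all $i$.
- For degree-based $\lambda$-quasi-cliques with fixed rational $\lambda\in(0,1]$, take $\sum_{j\in N(i)}z_j\ge\lambda(\sum_jz_j-1)-n(1-z_i)$ for all $i$.
- For $2$-clubs, take $z_i+z_j\le1+\sum_{l\in N(i)\cap N(j)}z_l$ for all distinct nonadjacent $i,j$.

Clearing denominators and writing each slack in binary gives a binary model. In the first two cases $q=O(n\log n)$.

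## 3. General regularized formulation

Fix a family $\mathcal F\ni\emptyset$ with a binary model. Put $d=2nq+1$ and write the points of $\Delta_d$ as
$$x=(x_0,u^1,v^1,\dots,u^n,v^n),\qquad u^k,v^k\in\mathbb R^q_+ .$$
We call $(u^k,v^k)$ *layer $k$*. It is meant to hold a multiple of $(z,e-z)$ for a solution $z$ with $|C(z)|=k$. The coordinate $x_0$ is layer $0$ and represents the empty set. Set $m_0=x_0$ and, for $k,j\ge1$,
$$m_k=e^\top(u^k+v^k),\qquad t_k=\frac{m_k}{q},\qquad T_j(x)=\sum_{k\ge j}m_k .$$
We call $m_k$ the *mass* of layer $k$. Define the quadratic forms
$$R(x)=\sum_{j=1}^nT_j(x)^2,$$
$$\rho(x)=\sum_{k=1}^n\Big[\|u^k+v^k-t_ke\|_2^2+\|Au^k-t_kb\|_2^2+\Big(\sum_{i\le n}u^k_i-kt_k\Big)^2\Big],$$
$$\Gamma(x)=\sum_{k=1}^n\sum_{i\le q}u^k_iv^k_i+\sum_{1\le k<l\le n}\ \sum_{i\le n}u^k_iv^l_i .$$
The form $\rho$ penalizes violations of the homogenized model. The first sum in $\Gamma$ enforces integrality, and the second enforces nesting. With $P=\rho+\Gamma$, our formulation is
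$$\max_{x\in\Delta_d}\ h(x):=R(x)-M\,P(x),\qquad M=10^4n^5L^2q^2. \tag{3.1}$$
For the models of Section 2, $q^2h$ has polynomially many variables and polynomially bounded integer coefficients.

Let $x(\emptyset)=e_0$. For a nonempty member $C=C(z)$, let $x(C)$ equal $(z,e-z)/q$ in layer $|C|$ and zero elsewhere. Each $x(C)$ is thus a normalized characteristic vector, and $h(x(C))=|C|$.

A *chain point* is a convex combination of the points $x(C)$ over a chain. We have $P\ge0$ on $\Delta_d$. At a chain point, every square in $\rho$ and every product in $\Gamma$ vanishes.

We first show that a layer can be rounded whenever its mass is large relative to the penalty. Given $x\in\Delta_d$, put
$$p=\sqrt{P(x)},\qquad \varepsilon=12nLq\,p .$$
A layer $k\ge1$ is *heavy* if $t_k>12Lp$, and *light* otherwise. The light layers have total mass at most $\varepsilon$.

**Lemma 3.1.** *For a heavy layer $k$, let $z^k_i=1$ if $u^k_i>v^k_i$, and $z_i^k=0$ otherwise. Put $C_k=C(z^k)$.*

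*(a) For each $i$, $\min(u_i^k,v_i^k)\le p<\max(u_i^k,v_i^k)$ and $|\max(u_i^k,v_i^k)-t_k|\le2p$.*

*(b) The vector $z^k$ solves the model, and $|C_k|=k$.*

*(c) The sets $C_k$ of the heavy layers form a chain.*

*In particular, if $P(x)=0$, then $x$ is a chain point.*

*Proof.* We have $u_i^kv_i^k\le p^2$ and $|u_i^k+v_i^k-t_k|\le p$. So the smaller entry is at most $p$, and the larger is within $2p$ of $t_k$. Since $t_k>12p$, this proves (a).

By (a), $\|u^k-t_kz^k\|_\infty\le2p$. Let $a^\top z=\beta$ be either a row of the model or the equation $\sum_{i\le n}z_i=k$. Then
$$t_k|a^\top z^k-\beta|\le|a^\top u^k-t_k\beta|+2Lp\le3Lp<t_k .$$
The integer $a^\top z^k-\beta$ is therefore zero, which proves (b).

If $k<l$ are heavy and $i\in C_k\setminus C_l$, then (a) gives $u_i^kv_i^l>p^2\ge\Gamma(x)$, which is impossible. This proves (c).

Finally, if $p=0$, then the light layers are empty and each heavy layer equals $t_k(z^k,e-z^k)$. ∎

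The next lemma is the main step. It supplies a first-order ascent direction wherever the penalty is positive, however small it is.

**Lemma 3.2.** *For every $x\in\Delta_d$, we have $g(x)\ge\frac M4P(x)$.*

*Proof.* We may assume $P(x)>0$. Let $\mu\le\varepsilon$ be the total mass of the light layers. Let $W_j$ be the total mass of the heavy layers $k\ge j$, so that
$$W_j\le T_j(x)\le W_j+\mu. \tag{3.2}$$
Let $J$ be the largest $j\ge1$ with $W_j\ge4\varepsilon$, and let $J=0$ if there is none. We define a chain point
$$y=w_0e_0+\sum_{k\text{ heavy}}w_k\,x(C_k)$$
by redistributing the mass $\mu$:

- If $J=0$, take $w_0=x_0+\mu$ and $w_k=m_k$.
- If $J\ge1$, take $w_0=x_0$, $w_k=m_k$ for $k<J$, and $w_k=(1+\mu/W_J)m_k$ for $k\ge J$.

A nonzero coordinate of $y$ in a layer $k\ge1$ is at most $\frac54t_k$. By Lemma 3.1(a), the same coordinate of $x$ is at least $t_k-2p\ge\frac56t_k$. Hence
$$y_a\le\tfrac32x_a\qquad\text{for every coordinate }a\neq0. \tag{3.3}$$

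We first estimate the penalty. The form $\rho$ is a sum of squares of linear forms that vanish at $y$, so $\nabla\rho(x)^\top(y-x)=-2\rho(x)$. A product $x_ax_{a'}$ in $\Gamma$ has directional derivative
$$x_ay_{a'}+x_{a'}y_a-2x_ax_{a'}.$$
Since $y_ay_{a'}=0$, at most one of the first two terms is nonzero. By (3.3), the derivative is at most $-\frac12x_ax_{a'}$. Therefore
$$\nabla P(x)^\top(y-x)\le-\tfrac12P(x). \tag{3.4}$$

For the reward, we have
$$\nabla R(x)^\top(y-x)=2\sum_{j=1}^nT_j(x)\big(T_j(y)-T_j(x)\big).$$
If $j\le J$, then $T_j(y)=W_j+\mu\ge T_j(x)$. If $j>J$, then (3.2) gives $T_j(x)\le5\varepsilon$ and $T_j(y)\ge W_j\ge T_j(x)-\varepsilon$. Thus
$$\nabla R(x)^\top(y-x)\ge-10n\varepsilon^2=-1440\,n^3L^2q^2P(x)\ge-\tfrac M4P(x).$$
Together with (3.4), this yields $\nabla h(x)^\top(y-x)\ge\frac M4P(x)$. ∎

We can now state the main result.

**Theorem 3.3.** *The stationary points of (3.1) are exactly the points $x(C)$ with $C\in\mathcal F$. Moreover, the following statements are equivalent:*

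*i. $x^*$ is a local maximizer of (3.1);*

*ii. $x^*$ is a strict local maximizer of (3.1);*

*iii. $x^*=x(C)$ for an inclusion-maximal member $C$ of $\mathcal F$.*

*Proof.* Let $C\in\mathcal F$ and $y\in\Delta_d$. Since $x(C)$ minimizes $P$ over $\Delta_d$, we have $\nabla P(x(C))^\top(y-x(C))\ge0$. Also,
$$\nabla R(x(C))^\top(y-x(C))=2\sum_{j=1}^{|C|}\big(T_j(y)-1\big)\le0 .$$
Hence $x(C)$ is stationary.

Conversely, let $x$ be stationary. By Lemmas 3.2 and 3.1, it is a chain point. Suppose that at least two sets have positive weight. Let $D$ be the largest, with weight $w\in(0,1)$. The penalty vanishes on the segment from $x$ to $x(D)$, so
$$\nabla h(x)^\top(x(D)-x)=2\sum_{j=1}^{|D|}T_j(x)\big(1-T_j(x)\big)\ge2w(1-w)>0,$$
a contradiction. This proves the first assertion.

$(i)\Rightarrow(iii)$. A local maximizer is stationary, so $x^*=x(C)$ with $C\in\mathcal F$. If $C\subsetneq D\in\mathcal F$, then
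$$h\big((1-\tau)x(C)+\tau x(D)\big)=|C|+(|D|-|C|)\,\tau^2>|C|\qquad(0<\tau\le1). \tag{3.5}$$
Hence $C$ is maximal.

$(iii)\Rightarrow(ii)$. Put $k=|C|$ and let $x$ be sufficiently close to $x(C)$. If $k\ge1$, then by continuity layer $k$ is heavy and $C_k=C$. By Lemma 3.1, a heavy layer $l>k$ would give a member of $\mathcal F$ properly containing $C$. This also holds when $k=0$. So all layers above $k$ are light, and
$$\sum_{j>k}T_j(x)^2\le n\varepsilon^2\le\tfrac M2P(x).$$
It follows that
$$h(x)\le\sum_{j=1}^kT_j(x)^2-\tfrac M2P(x)\le k .$$
Equality forces $P(x)=0$, so the layers above $k$ are empty. It also forces the layers below $k$ to be empty. Then $x=x(C)$ by Lemma 3.1.

$(ii)\Rightarrow(i)$ is immediate. ∎

Since a global maximizer exists and is stationary, we obtain the global correspondence.

**Corollary 3.4.** *For every clique relaxation, $\omega_\Pi(G)=\max_{x\in\Delta_d}h(x)$. The global maximizers are exactly the points $x(C)$ with $C\in\mathcal F$ and $|C|=\omega_\Pi(G)$.*

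We next describe the landscape between the stationary points. Let
$$X_a=\{x\in\Delta_d:h(x)\ge a\}.$$
For $k\ge1$, let $K_k$ be the set of chain points formed from sets of cardinality at least $k$. A chain point determines its sets and their weights. Hence $K_k$ is a geometric realization of the order complex of $\{C\in\mathcal F:|C|\ge k\}$. Also $K_k\subseteq X_k$.

**Theorem 3.5.** *For every integer $k\ge1$ and every $a\in(k-1,k)$, the inclusion $K_k\subseteq X_a$ is a homotopy equivalence.*

*Proof.* We first show that $X_{a'}\subseteq X_a$ is a homotopy equivalence whenever $k-1<a<a'<k$. Let $\Lambda>0$ be a Lipschitz constant of $\nabla h$, and let $\varphi(x)$ be the Euclidean projection of $x+\nabla h(x)/\Lambda$ onto $\Delta_d$. The map $\varphi$ is continuous, and its fixed points are the stationary points. The projection inequality gives
$$h\big(x+\tau(\varphi(x)-x)\big)\ge h(x)+\tfrac{\tau\Lambda}{2}\|\varphi(x)-x\|_2^2\qquad(0\le\tau\le1).$$
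By Theorem 3.3, all stationary values are integers. So $\varphi$ increases $h$ by at least a fixed positive amount on the compact set $\{a\le h\le a'\}$, and some iterate of $\varphi$ maps $X_a$ into $X_{a'}$. This iterate is joined to the identity by a homotopy that preserves every superlevel set. The claim follows.

It now suffices to treat $X=X_{k-1/2}$. On $X$ we have $P\le n/M$. Put $\eta=12L\sqrt{n/M}$, so that $nq\eta=0.12/n$ and every layer with $t_l>\eta$ is heavy. Define the chain point
$$r(x)=\sum_{l:\,t_l>\eta}(m_l-q\eta)\,x(C_l)+w_0e_0,$$
where $w_0$ makes the weights sum to one. By Lemma 3.1(a), $z^l$ is locally constant where $t_l>\eta$. The coefficient of $x(C_l)$ tends to zero as $t_l\downarrow\eta$. Hence $r$ is continuous on $X$.

Since $\eta\ge2p$, we have $r(x)\le x$ in every coordinate except the zeroth. Along the segment from $x$ to $r(x)$, therefore, $\Gamma$ does not increase. Neither does $\rho$, whose linear forms vanish at $r(x)$. Each $T_j$ decreases by at most $0.12/n$, so $R$ decreases by at most $0.24$. The segment thus stays in $X_{k-3/4}$.

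From $k-\frac12\le R(x)\le k-1+nT_k(x)^2$ we get $T_k(x)\ge(2n)^{-1/2}>0.12/n$. Hence $T_k(r(x))>0$. Let $\pi(x)\in K_k$ be obtained from $r(x)$ by deleting the layers below $k$ and normalizing. Along the segment from $r(x)$ to $\pi(x)$, the penalty is zero and no $T_j$ decreases. This segment also stays in $X_{k-3/4}$.

We have shown that $\pi$, viewed as a map $X\to X_{k-3/4}$, is homotopic to the inclusion. That inclusion is a homotopy equivalence, so $\pi$, viewed as a map $X\to X$, is homotopic to the identity. For $x\in K_k$, the point $\pi(x)$ lies in the smallest simplex of $K_k$ containing $x$. Hence $\pi|_{K_k}$ is homotopic to the identity of $K_k$. ∎

In particular, $x(C)$ and $x(D)$ lie in the same component of $X_{k-1/2}$ exactly when $C$ and $D$ are joined by a sequence of feasible sets of size at least $k$ in which consecutive sets are nested. For hereditary families, the components thus group the maximal sets through overlaps of at least $k$ vertices. This is the grouping used in clique percolation [14].

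**Remark 3.6.** All proofs in this section remain valid if we add to $\Gamma$ further products of two distinct coordinates other than $x_0$, provided that these products vanish at every chain point. We use this in Section 4.

## 4. Nondegenerate formulations

An *exact formulation* of $\Pi$ consists of two polynomial-time algorithms. The first computes a rational symmetric matrix $Q$ from $G$. The second decodes a vertex set from $G$ and the support of a point. We require decoding to be a bijection from the local maximizers of $x^\top Qx$ over the simplex to the maximal members of $\mathcal F_\Pi(G)$. By Theorem 3.3, every clique relaxation has an exact formulation.

The formulation is *nondegenerate* if every local maximizer $x$, with support $S$, satisfies

- (N1) $(Qx)_a<x^\top Qx$ for all $a\notin S$;
- (N2) $w^\top Qw<0$ for all nonzero $w$ supported in $S$ with $e^\top w=0$.

These are the conditions of strict complementarity and second-order sufficiency. A stationary point satisfying both is a strict local maximizer. Bomze's program for cliques is nondegenerate, whereas (3.1) need not satisfy (N1).

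Recall that a language is in UP if it has a polynomial-time verifier that accepts exactly one certificate for each member and none for any nonmember [19]. Thus P $\subseteq$ UP $\subseteq$ NP.

**Theorem 4.1.** *A clique relaxation $\Pi$ has a nondegenerate exact formulation if and only if the language*
$$\{(G,C): C\text{ is a maximal member of }\mathcal F_\Pi(G)\}$$
*belongs to UP.*

*Proof.* Suppose that such a formulation exists. As a certificate for $(G,C)$, take a nonempty set $S$ of coordinates. The verifier first checks (N2). The linear system $Q_{SS}x_S=\lambda e$, $e^\top x_S=1$ then has a unique solution, which the verifier computes and extends by zeros. It checks that $x_S>0$, that (N1) holds, and that $S$ decodes to $C$. It therefore accepts exactly the supports of local maximizers that decode to $C$. There is one such support if $C$ is maximal, and none otherwise.

Conversely, suppose that the language is in UP, with certificates padded to a fixed length. Add a new element $*$ to $V$ and let
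$$\mathcal F^+=\mathcal F\cup\{C\cup\{*\}:C\text{ maximal in }\mathcal F\}.$$
Consider a circuit that reads a set and a certificate. If the set contains $*$, the circuit runs the verifier on the remaining elements. Otherwise it checks membership in $\mathcal F$ and requires the certificate to be all zeros. As in Lemma 2.3, this gives a binary model of $\mathcal F^+$.

The maximal members of $\mathcal F^+$ are exactly those containing $*$. Form (3.1) for $\mathcal F^+$, and add to $\Gamma$ the product of $u^k_*$ with every coordinate of every layer $l>k$. These products vanish at chain points. By Remark 3.6, the local maximizers are the points $x^*=x(C\cup\{*\})$ with $C$ maximal in $\mathcal F$.

Fix such a point and put $k=|C|+1$. Since $\nabla\rho(x^*)=0$, a coordinate $a$ in layer $l$ satisfies
$$\partial_ah(x^*)=2\min(k,l)-M\,\partial_a\Gamma(x^*).$$
This equals $2k$ on the support of $x^*$, and it is smaller if $l<k$. If $l\ge k$ and $a$ is outside the support, then $\partial_a\Gamma(x^*)\ge1/q$. For $l=k$ this comes from an integrality product, and for $l>k$ from an added product. Hence (N1) holds.

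Finally, let $w\ne0$ be supported in the support of $x^*$, with $e^\top w=0$. Then $R(w)=\Gamma(w)=0$, while the first term of $\rho$ gives $\rho(w)\ge\|w\|_2^2$. Hence (N2) holds. ∎

**Corollary 4.2.** *Every hereditary clique relaxation has a nondegenerate exact formulation. For fixed $s\ge2$, the $s$-club relaxation has none unless NP = coNP.*

*Proof.* In a hereditary family, maximality is decided by at most $n+1$ membership tests. An $s$-club is a vertex set inducing a subgraph of diameter at most $s$. For fixed $s\ge2$, deciding whether a given $s$-club is properly contained in another is NP-complete [10]. If maximality were in UP, a coNP-complete problem would be in NP. ∎

The degeneracy in (3.1) therefore cannot be removed in general, unless NP = coNP.

## 5. The Frank–Wolfe method

Lemma 3.2 also allows us to read a feasible set from an approximately stationary point.

**Proposition 5.1.** *If $g(x)\le1/(800n^2)$, then some layer $k\ge0$ has mass greater than $1/2$. Rounding this layer gives a set $C\in\mathcal F$ with $|C|=k\ge h(x)-1/16$, where $C=\emptyset$ if $k=0$.*

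*Proof.* Put $\delta=1/(4n)$ and $g=g(x)$, so that $g\le\delta^2/50$. Lemma 3.2 gives $MP(x)\le4g$, and hence $\varepsilon\le\sqrt g/(4n)\le\delta/2$.

Suppose that $T_j(x)\in[\delta,1-\delta]$ for some $j\ge1$. By (3.2), $W_j\ge\delta/2$. Consider the chain point
$$y=\frac1{W_j}\sum_{l\ge j\text{ heavy}}m_l\,x(C_l).$$
We have $T_i(y)=1$ for $i\le j$, and $T_i(y)\ge T_i(x)-\varepsilon$ for $i>j$. Therefore
$$\nabla R(x)^\top(y-x)\ge2\delta(1-\delta)-2n\varepsilon\ge\delta-\tfrac12\sqrt g .$$
For $a\neq0$ we have $y_a\le\frac{6}{5W_j}x_a$. The computation leading to (3.4) then gives
$$M\,\nabla P(x)^\top(y-x)\le\frac{6}{5W_j}MP(x)\le\frac{10g}{\delta}.$$
It follows that $\delta\le g+\frac12\sqrt g+10g/\delta$. The right-hand side is less than $\delta$, a contradiction.

Let $k$ be the largest $j$ with $T_j(x)>1-\delta$, where $T_0=1$. Then $T_j(x)<\delta$ for all $j>k$, so $m_k>1-2\delta\ge1/2$. If $k\ge1$, this layer is heavy because $m_k>\varepsilon$, and Lemma 3.1 applies. Finally, $h(x)\le k+n\delta^2\le k+1/16$. ∎

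Write $h(x)=x^\top Qx$ with $Q$ symmetric, and let $\Lambda\ge2\|Q\|_2$. We use the Frank–Wolfe iteration
$$x^{(\nu+1)}=x^{(\nu)}+\frac{g(x^{(\nu)})}{2\Lambda}\big(e_{a_\nu}-x^{(\nu)}\big),\qquad a_\nu\in\arg\max_a\partial_ah(x^{(\nu)}). \tag{5.1}$$
The step size is at most one, because $g\le\sqrt2\,\Lambda$ on $\Delta_d$. For the models of Section 2, $\Lambda$ can be taken polynomial in $n$.

**Theorem 5.2.** *From every starting point, the iterates (5.1) converge to $x(C)$ for some $C\in\mathcal F$ with $|C|\ge h(x^{(0)})$. All but at most $(1600n^2\Lambda)^2$ iterates satisfy the hypothesis of Proposition 5.1, and hence round to a feasible set.*

*Proof.* The gradient is $\Lambda$-Lipschitz and $\Delta_d$ has diameter $\sqrt2$. The usual sufficient-increase estimate (see, e.g., [8]) gives
$$h(x^{(\nu+1)})-h(x^{(\nu)})\ge \frac{g(x^{(\nu)})^2}{4\Lambda}.$$
Since $|h|\le\Lambda/2$ on $\Delta_d$, we obtain $\sum_\nu g(x^{(\nu)})^2\le4\Lambda^2$. This proves the bound on the number of iterates.

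It also shows that the gaps and the step lengths tend to zero. By Ostrowski's theorem [9], the set of limit points is connected, and by continuity of $g$ it consists of stationary points. Theorem 3.3 says that there are finitely many of these, so the sequence converges to some $x(C)$. Monotonicity gives $|C|=h(x(C))\ge h(x^{(0)})$. ∎

The theorem guarantees feasibility, not maximality. The limit can be $x(\emptyset)$, and by (3.5) the ascent from a non-maximal $x(C)$ is only of second order. For a hereditary family, an ascent direction is found by testing single vertices. For $s$-clubs, deciding whether one exists is NP-complete.

## 6. Conclusion

Every polynomial-time clique relaxation has a standard quadratic formulation whose stationary points are its feasible sets and whose local maximizers are its maximal sets. The superlevel sets reproduce the order complexes of the family. Neither heredity nor polyhedral information such as half-integrality is needed. The models differ in whether their local maximizers can be made nondegenerate, and this is decided by the complexity of certifying maximality.

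These results are structural. The formulation uses $n$ copies of a binary model and a large penalty, and we make no claim that it competes numerically with the method of [3]. It remains open how many variables are needed to exclude all spurious stationary points, and whether this can be combined with a useful guarantee on the size of the set reached from a random start.
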